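\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\NN{\mathbb{N}}
\def\Jr{J_{\rm res}}

\begin{document}

\title[Reservation Prices in Risk-Sensitive Bayesian House Selling]{Reservation Prices for Arbitrary Priors in Risk-Sensitive Bayesian House Selling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the house selling problem with conditionally i.i.d.\ offers, a constant cost per offer, no recall and an infinite time horizon. Since Rothschild's work it is known that a seller who learns may have no optimal reservation price. We show that every almost surely finite stopping rule can be turned into a randomized reservation price rule whose reward dominates, in the increasing concave order, the reward of the original rule at $18$ times the cost, less an independent penalty with geometric tail. The transformation uses neither the prior nor the utility function. Consequently, for every prior and every concave utility with absolute risk aversion at most $a$, reservation prices at cost $c/(28\max\{1,ac\})$ do at least as well as arbitrary rules at cost $c$. The constant $28$ cannot be replaced by a number below $2$, and the dependence on $ac$ is optimal up to a logarithm.
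\end{abstract}
\maketitle

\begin{description}
\item[\rm\textsc{Key words}] {\small optimal stopping, search with learning, reservation price property, certainty equivalent, increasing concave order}
\item[\rm\textsc{AMS subject classifications}] {\small Primary 62L15, Secondary 60E15, 90C40}
\end{description}

\section{Introduction}
This paper asks how much a risk averse Bayesian seller loses if she has to name her price before she sees the offer. Offers $X_1,X_2,\ldots$ are i.i.d.\ given an unknown parameter, each of them costs $c>0$, and there is no deadline and no recall. A stopping rule $\tau$ is judged by the certainty equivalent
$$\rho_U(X_\tau-c\tau)=U^{-1}\big(\EE\, U(X_\tau-c\tau)\big),$$
where $U$ is increasing and concave. A \emph{reservation price rule} accepts the first offer which reaches a price computed from the \emph{earlier} offers.

For a known offer distribution, M\"uller \cite{m00} describes the optimal rule under general utility by reservation prices. B\"auerle and Rieder \cite{br} treat the Bayesian case and obtain an optimal rule of the form ``stop as soon as $X_n\ge x_n^*(\mu_n)$''. However, the posterior $\mu_n$ already includes $X_n$. The current offer therefore appears on both sides, and the rule need not be a reservation price rule. It may accept a low offer and refuse a higher one.

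This phenomenon goes back to Rothschild \cite{r74}, who proved the reservation price property for Dirichlet priors and raised the question of how far it extends. Further sufficient conditions on the learning process can be found in \cite{rs81,s92,bs96,gm12}; see \cite{ll26} for a recent account. Gershkov and Moldovanu \cite{gm09,gm12} connect the property with the implementation of efficient allocations when the offers are private values of buyers, and in \cite{gm12} they characterize the second-best policy in a dynamic allocation model.

For arbitrary priors, guarantees are known in the risk neutral problem with nonnegative offers, a finite horizon and no cost. There the secretary rule, which uses reservation prices, earns the fraction $1/e$ of the expected maximum, and this is best possible \cite{cdfs19}. The recent approximation scheme in \cite{aaiks26} comes arbitrarily close to the Bayes value, but its thresholds again depend on the current observation. These multiplicative bounds do not cover search costs, nor utilities which are unbounded from below.

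We give a quantitative answer to Rothschild's question without any assumption on the prior or the offer distributions. From a stopping rule $\tau$ and the cost $c$ alone we construct a randomized reservation price rule $\sigma$ such that
\begin{equation}\label{eq:intro}
X_\sigma-c\sigma\ \ge_{icv}\ X_\tau-c\,(18\tau+14N)
\end{equation}
in every model in which $\tau$ is almost surely finite. Here $N$ is an independent random variable with $\PP(N=j)=4^{-j}$ for $j\ge1$, and $\ge_{icv}$ means that all risk averse sellers prefer the left side. Let $J(c)$ be the maximal certainty equivalent, and let $\Jr(c)$ be its counterpart for reservation price rules. If the absolute risk aversion of $U$ is at most $a$, then \eqref{eq:intro} implies
\begin{equation}\label{eq:intro2}
\Jr(c)\ \le\ J(c)\ \le\ \Jr(c/K),\qquad K=28\max\{1,ac\}.
\end{equation}
We also prove that the constant cannot be below $2$, that $K$ must grow at least like $ac/\ln(ac)$, and that \eqref{eq:intro} fails for the usual stochastic order whatever the constants are.

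Comparing a simple rule that has extra resources with the optimal rule is an idea familiar from \cite{bk96}; for stopping problems see \cite{bcdv24}. One step of our construction uses the maximum of a sample as a price, as in the secretary rule and in \cite{rww20}.

Section \ref{sec:ce} collects what we need about certainty equivalents, and Section \ref{sec:model} introduces the model. In Section \ref{sec:main} we construct $\sigma$ and prove \eqref{eq:intro} and \eqref{eq:intro2}. The lower bounds follow in Section \ref{sec:lower}.

\section{Certainty Equivalents and Stochastic Orders}\label{sec:ce}
A \emph{utility function} is a strictly increasing concave function $U:\RR\to\RR$. For a real random variable $Z$ let $\rho_U(Z):=U^{-1}(\EE\,U(Z))$. We put $\EE\,U(Z):=-\infty$ if the negative part of $U(Z)$ is not integrable, and $U^{-1}(\pm\infty):=\pm\infty$. Whenever the Arrow-Pratt function $l_U:=-U''/U'$ appears, $U$ is assumed to be twice continuously differentiable. We write
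\begin{itemize}
\item $Z\le_{st}Z'$ if $\PP(Z\le z)\ge\PP(Z'\le z)$ for all $z\in\RR$,
\item $Z\le_{icv}Z'$ if $\EE f(Z)\le\EE f(Z')$ for all increasing concave $f:\RR\to\RR$ which are bounded from above.
\end{itemize}
The second relation is also known as second-order stochastic dominance. Taking $f=U\wedge k$ and letting $k\to\infty$ shows that it implies $\rho_U(Z)\le\rho_U(Z')$ for every utility function.

Throughout, $N$ is a random variable which is independent of everything else and satisfies
$$\PP(N=0)=\tfrac23,\qquad \PP(N=j)=4^{-j},\quad j\ge1.$$
Under bounded risk aversion it can be replaced by a constant.

\begin{lemma}\label{lem:noise}
Let $c>0$ and $l_U\le 1/(28c)$. Then $\rho_U(Z-14cN)\ge\rho_U(Z-10c)$ for every $Z$ which is independent of $N$.
\end{lemma}

\begin{proof}
Let $W(x):=-e^{-x/(28c)}$. Since $l_U\le l_W$, the function $U\circ W^{-1}$ is increasing and convex \cite{p64}. Moreover,
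$$\EE\, e^{N/2}=\frac23+\frac{\sqrt e}{4-\sqrt e}<1.37<e^{1/3}.$$
Hence Jensen's inequality gives, for every $z\in\RR$,
$$\EE\,U(z-14cN)\ge U\big(z-28c\ln\EE\, e^{N/2}\big)\ge U(z-10c).$$
We may assume $\rho_U(Z-10c)>-\infty$. Insert $Z\wedge k$ for $z$, take expectations and let $k\to\infty$.
\end{proof}

\section{The Bayesian House Selling Problem}\label{sec:model}
A \emph{model} consists of a prior $Q_0$ on a measurable space $\Theta$ and a stochastic kernel $(Q_\theta)$ from $\Theta$ to $\RR$. Given $\theta$, the offers $X_1,X_2,\ldots$ are independent with distribution $Q_\theta$. By de Finetti's theorem this covers all infinite exchangeable sequences. The seller observes every offer, including those she refuses. She starts without an offer, as in \cite[Remark 4.2]{br}, so accepting the $n$-th offer yields $X_n-cn$. We call a model \emph{finite} if there are finitely many parameters and finitely many possible offers.

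A \emph{stopping rule} is a stopping time $\tau:\RR^\NN\to\NN\cup\{\infty\}$ of the coordinate filtration. A \emph{reservation price rule} is a stopping rule of the form
$$\sigma=\inf\{n\in\NN: X_n\ge p_n(X_1,\ldots,X_{n-1})\}$$
with measurable functions $p_n$ taking values in $[-\infty,\infty]$. A \emph{randomized} rule may in addition depend on a random element which is independent of $\theta$ and the offers. For a given model and utility function define
$$J(c):=\sup_\tau\rho_U(X_\tau-c\tau),\qquad \Jr(c):=\sup_\sigma\rho_U(X_\sigma-c\sigma).$$
The first supremum runs over all almost surely finite stopping rules and the second over all almost surely finite reservation price rules. Conditioning on the random element shows that randomization changes neither supremum.

\begin{example}\label{ex:fail}
Let $U(x)=x$ and $c<\frac12$. Suppose that under one parameter all offers equal $1$, while under the other they are $2$ or $3$ with equal probability. The first offer reveals the parameter. An offer of $1$ should be accepted. An offer of $2$ should be refused, since waiting for $3$ is worth $3-2c$. Examples of this kind are due to Rothschild \cite{r74}.

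The same effect occurs in the model of \cite[Example 4.5]{br}, with exponential offers, an inverse Gamma prior with parameters $\alpha>1$ and $b>0$, and a finite horizon. Given $X_1=x$, the later offers are distributed like $(b+x)Y_1,(b+x)Y_2,\ldots$, where the law of $(Y_i)$ depends only on $\alpha$. We have $\EE Y_1=1/\alpha$ and $\sup_iY_i=\infty$ almost surely. If the number $m$ of later offers is large, some rule for $Y_1,\ldots,Y_m$ has expected reward at least $2$. The value $C(x)$ of continuing then satisfies
$$2(b+x)-mc\ \le\ C(x)\ \le\ m(b+x)/\alpha-c.$$
For $c>mb/\alpha$, all sufficiently small first offers are accepted and all first offers above $mc$ are refused.
\end{example}

\section{From Stopping Rules to Reservation Prices}\label{sec:main}
Fix a stopping rule $\tau$. A seller who names her price in advance learns only afterwards that $\tau$ would have taken an offer. She can then wait for a similar offer, but this may take very long. She can also continue with $\tau$ as if the offer had never come, but this makes the later, possibly bad, outcomes of $\tau$ more likely. Our rule does both at once. Lemma \ref{lem:chain} bounds the extra probability of the later outcomes, and Step 3 below compensates for it.

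\subsection{Construction of the Rule}\label{sec:rule}
We measure money in units of $c$, so that $c=1$. To exclude ties, the seller draws before each offer $X$ an independent variable $V$ which is uniform on $(0,1)$. We call $\tilde X:=X-V$ the \emph{reduced offer}. To \emph{ask} $p$ means to use the reservation price $p+V$. The house is then sold if and only if $\tilde X\ge p$.

The seller keeps a list $h$ of offers, initially empty, and a level $\lambda$, initially $+\infty$. She proceeds in rounds $r=1,2,\ldots$ and stops as soon as the house is sold. Round $r$ consists of the following steps.
\begin{enumerate}
\item[1.] Ask $\lambda+5r$ for five offers. The first four are the \emph{side offers} of round $r$, and the fifth is the \emph{test offer} $T_r$.
\item[2.] Apply $\tau$ to the sequence $(h,T_r)$. If it does not stop at $T_r$, append $T_r$ to $h$ and end the round. Otherwise we say that a \emph{signal} occurs. In this case leave $h$ unchanged, set $\lambda:=\tilde T_r-5r$, and continue with Steps 3 and 4.
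\item[3.] This step is carried out only at the first signal. Let $M$ be the largest of the $4r$ reduced side offers seen so far. Ask $\max\{M,T_r-5r\}$ for the next $4r$ offers.
\item[4.] Let $r'$ be the round of the previous signal, with $r'=0$ if there is none. For $s=r'+1,\ldots,r$, in this order, ask $\lambda+5s$ for four offers. These are the \emph{retry offers} of round $s$.
\end{enumerate}
Let $\sigma$ be the number of offers up to and including the sale. Every price is fixed before the offer arrives, so $\sigma$ is a randomized reservation price rule. We denote the signal rounds by $r_1<r_2<\ldots$ and put $r_0:=0$. No sale takes place before the first signal, and the first $r$ rounds use at most $13r$ offers.

\subsection{Three Estimates}
In this subsection the offers are i.i.d. Let $F$ be the distribution function of a reduced offer, which is continuous, and let
$$H_n(z):=1-F(z)^{4n},\qquad H_n(-\infty):=1.$$
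The role of each offer in the construction is determined before it arrives, and no role is used twice. We may therefore draw independent offers and uniform variables for all roles in advance, whether or not they are eventually used.

\begin{lemma}\label{lem:floor}
If the $i$-th signal is the last one before the sale, then
$$X_\sigma-\sigma\ \ge\ G_i:=T_{r_i}-14r_i.$$
\end{lemma}

\begin{proof}
For a sale in Step 3 we have $i=1$, $\sigma\le9r_1$ and $X_\sigma\ge T_{r_1}-5r_1$. If a retry offer of round $s\ge1$ is accepted, then $\sigma\le9r_i+4s$ and $X_\sigma\ge T_{r_i}-1-5r_i+5s$. For a sale in Step 1 of a round $r>r_i$ we have $\sigma\le5r+8r_i$ and $X_\sigma\ge T_{r_i}-1-5r_i+5r$. The claim follows in each case.
\end{proof}

For $n\ge1$ and $j\ge0$ let $A_{n,j}$ be the event that round $n+j$ is started and that exactly $j$ signals have occurred before it. At that moment $h$ has $n-1$ entries, and we put $Y:=(h,T_{n+j})\in\RR^n$. Clearly $\PP(A_{n,0})=\PP(\tau\ge n)$. The next lemma is the central estimate.

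\begin{lemma}\label{lem:chain}
For all $n,j\ge1$, $z\in[-\infty,\infty)$ and Borel sets $B\subset\RR^n$,
$$\PP\big(A_{n,j},\ Y\in B,\ \tilde T_{r_1}>z\big)\le 4^{-j}H_{n+j-1}(z)\,\PP\big(\tau\ge n,\ (X_1,\ldots,X_n)\in B\big).$$
\end{lemma}

\begin{proof}
Put $m:=n+j-1$. The \emph{score} of a side, test or retry offer $X$ of round $s$ is $\tilde X-5s$. Fix a vector $\mathbf r=(r_1,\ldots,r_j)$ with $1\le r_1<\ldots<r_j\le m$, and let $\lambda_i$ be the score of $T_{r_i}$. Let $C(\mathbf r)$ be the event that
\begin{itemize}
\item[(i)] $\lambda_1>\ldots>\lambda_j$ and $\tilde T_{r_1}>z$,
\item[(ii)] for each $i$, the retry offers of the rounds $r_{i-1}<s\le r_i$ have scores below $\lambda_i$,
\item[(iii)] the side offers of the rounds $r_j<s\le m$ have scores below $\lambda_j$.
\end{itemize}
Suppose that the event in the lemma occurs with signal rounds $\mathbf r$. The test offers $T_{r_2},\ldots,T_{r_j}$ and all offers in (ii) and (iii) have been refused, so $C(\mathbf r)$ occurs. The vector $Y$ consists of the test offers of the rounds in $\{1,\ldots,n+j\}\setminus\{r_1,\ldots,r_j\}$, and $\tau$ does not stop at any of its first $n-1$ entries. For fixed $\mathbf r$, these $n$ test offers are i.i.d.\ and independent of $C(\mathbf r)$. It thus suffices to show
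\begin{equation}\label{eq:sum}
\sum_{\mathbf r}\PP(C(\mathbf r))\le4^{-j}H_m(z).
\end{equation}

Consider an array $(\xi_{s,k})$ with $m$ rows and four columns, whose entries are independent with distribution function $F$. Give the entry $(s,k)$ the score $\xi_{s,k}-5s$. For $\mathbf k\in\{1,2,3,4\}^j$ let $D(\mathbf r,\mathbf k)$ be the event that $\xi_{r_1,k_1}>z$ and that, for each $i$, the entry $(r_i,k_i)$ has strictly the largest score in the rows $r_{i-1}+1,\ldots,m$.

These events are pairwise disjoint. Indeed, $(r_1,k_1)$ is the position of the largest score in the array, $(r_2,k_2)$ is the position of the largest score in the rows after $r_1$, and so on. Each of them implies that some entry exceeds $z$. Hence
\begin{equation}\label{eq:disj}
\sum_{\mathbf r,\mathbf k}\PP(D(\mathbf r,\mathbf k))\le H_m(z).
\end{equation}

For fixed $(\mathbf r,\mathbf k)$ we can realize the array as follows. Fill each row $s\le r_j$ with the reduced retry offers of round $s$, and each row $s>r_j$ with the reduced side offers of round $s$. Then replace the entry $(r_i,k_i)$ by $\tilde T_{r_i}$ for $i=1,\ldots,j$. In this realization (i)--(iii) imply $D(\mathbf r,\mathbf k)$. Thus $\PP(C(\mathbf r))\le\PP(D(\mathbf r,\mathbf k))$ for each of the $4^j$ vectors $\mathbf k$, and \eqref{eq:sum} follows from \eqref{eq:disj}.
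\end{proof}

The last estimate concerns Step 3. It is a distributional form, for i.i.d.\ variables, of the single-sample bound of Rubinstein, Wang and Weinberg \cite{rww20}. We include the short proof.

\begin{lemma}\label{lem:record}
Take two groups of $4n$ variables each, all independent with distribution function $F$. Let $M$ be the maximum of the first group and let $y_0\le y$. Select the first variable of the second group which is at least $\max\{M,y_0\}$. With probability at least $\frac12H_n(y)$ such a variable exists and exceeds $y$.
\end{lemma}

\begin{proof}
Put $q:=H_n(y)$. We exhibit two disjoint events on which the selection succeeds. The first is that both maxima exceed $y$ and the second one is larger. It has probability $q^2/2$. The second is that only the second maximum exceeds $y$, and that the largest of all values not exceeding $y$ lies in the first group. Given which variables exceed $y$, the remaining ones are i.i.d., and at least half of them belong to the first group. So this event has probability at least $q(1-q)/2$. The two bounds add up to $q/2$.
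\end{proof}

\subsection{The Dominance Theorem}
We now return to a general model and a general cost.

\begin{theorem}\label{thm:main}
Let $\tau$ be a stopping rule and $c>0$. Let $\sigma$ be the randomized reservation price rule of Section \ref{sec:rule}, which depends only on $\tau$ and $c$. In every model with $\PP(\tau<\infty)=1$ the following holds.
\begin{itemize}
\item[a)] $\PP(\sigma<\infty)=1$ and $\EE\sigma\le18\,\EE\tau$.
\item[b)] $X_\sigma-c\sigma\ \ge_{icv}\ X_\tau-c\,(18\tau+14N)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $c=1$. Both statements are preserved under integration with respect to $Q_0$. We may therefore fix a parameter under which $\tau$ is almost surely finite, so that the offers are i.i.d.

a) Let $R$ be the number of rounds which are started. Lemma \ref{lem:chain} with $z=-\infty$ gives
$$\PP(R\ge r)\le\sum_{j=0}^{r-1}4^{-j}\,\PP(\tau\ge r-j).$$
The right side tends to $0$ as $r\to\infty$, and summing over $r$ yields $\EE R\le\frac43\EE\tau$. Since $\sigma\le13R$, part a) follows.

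b) Put $Z:=X_\sigma-\sigma$ and $G:=X_\tau-14\tau$, and fix $z\in\RR$. We split the event $\{Z\le z\}$ according to whether $G_1\le z$ or $G_1>z$.

The pair $(r_1,T_{r_1})$ has the law of $(\tau,X_\tau)$. It is independent of the side offers and of the offers reserved for Step 3. If $G_1\le z$, then $y_0:=T_{r_1}-5r_1$ is at most $y:=z+9r_1$. A sale in Step 3 at a reduced offer above $y$ gives $Z>z$, because $\sigma\le9r_1$. By Lemma \ref{lem:record},
\begin{equation}\label{eq:first}
\PP(Z\le z,\ G_1\le z)\le\EE\Big[1_{[G\le z]}\Big(1-\tfrac12H_\tau(z+9\tau)\Big)\Big].
\end{equation}

Now let $Z\le z<G_1$. Then $\tilde T_{r_1}>z$. By Lemma \ref{lem:floor} there is some $j\ge1$ such that signal $j+1$ occurs and $G_{j+1}\le z$. If this signal occurs in round $n+j$, then $A_{n,j}$ holds, the rule $\tau$ applied to $Y$ stops exactly at time $n$, and $Y_n-14(n+j)\le z$. Applying Lemma \ref{lem:chain} and summing over $n$ and $j$ we get
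\begin{equation}\label{eq:later}
\PP(Z\le z<G_1)\le\sum_{j\ge1}4^{-j}\,\EE\big[1_{[G-14j\le z]}\,H_{\tau+j-1}(z)\big].
\end{equation}

On $\{G\le z\}$ we use $H_{\tau+j-1}\le H_{j\tau}\le jH_\tau$, and elsewhere we use $H_{\tau+j-1}\le1$. Since $\sum_{j\ge1}j4^{-j}=\frac49<\frac12$, adding \eqref{eq:first} and \eqref{eq:later} gives
\begin{equation}\label{eq:cdf}
\begin{split}
\PP(Z\le z)\le\EE\Big[&1_{[G\le z]}+\tfrac49\,1_{[G\le z]}\big(H_\tau(z)-H_\tau(z+9\tau)\big)\\
&+\sum_{j\ge1}4^{-j}\,1_{[G-14j\le z<G]}\Big].
\end{split}
\end{equation}
All terms on the right are nonnegative.

Let $f$ be increasing, concave and bounded from above. We may assume $\sup f=0$. Its right derivative $\varphi$ is nonnegative and decreasing, and $-f(x)=\int_x^\infty\varphi(z)\,dz$. In particular,
$$-\EE f(Z)=\int_\RR\varphi(z)\,\PP(Z\le z)\,dz.$$
For the middle term in \eqref{eq:cdf} we have
$$\int_G^\infty\varphi(z)\big(H_\tau(z)-H_\tau(z+9\tau)\big)\,dz\le\varphi(G)\int_G^{G+9\tau}H_\tau(z)\,dz\le9\tau\varphi(G).$$
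Multiplying \eqref{eq:cdf} by $\varphi(z)$ and integrating therefore yields
$$-\EE f(Z)\le\EE\Big[-f(G)+4\tau\varphi(G)+\sum_{j\ge1}4^{-j}\big(f(G)-f(G-14j)\big)\Big].$$
Put $G':=G-4\tau=X_\tau-18\tau$. By concavity,
$$-f(G)+4\tau\varphi(G)\le-f(G'),\qquad f(G)-f(G-14j)\le f(G')-f(G'-14j).$$
Since $\sum_{j\ge1}4^{-j}=\frac13$, we arrive at
$$\EE f(Z)\ge\EE\Big[\tfrac23f(G')+\sum_{j\ge1}4^{-j}f(G'-14j)\Big]=\EE f(G'-14N),$$
which is the assertion.
\end{proof}

\subsection{Consequences for the Optimal Value}
Theorem \ref{thm:main} compares distributions. Together with Lemma \ref{lem:noise} it compares the two optimization problems.

\begin{theorem}\label{thm:value}
Let $U$ be a utility function with $l_U\le a$ for some $a\ge0$. In every model the following holds.
\begin{itemize}
\item[a)] For all $c>0$,
$$\Jr(c)\ \le\ J(c)\ \le\ \Jr\Big(\frac{c}{28\max\{1,ac\}}\Big).$$
\item[b)] Suppose that the offers lie in $[\underline x,\bar x]$. Let $c_0>0$ with $ac_0\le1$, and put $c_k:=28^{-k}c_0$. Then
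$$\sum_{k\ge1}\big(J(c_k)-\Jr(c_k)\big)\le\bar x-\underline x+c_0.$$
\end{itemize}
\end{theorem}

\begin{proof}
a) The first inequality is clear. Let $c':=c/(28\max\{1,ac\})$, so that $28c'\le c$ and $l_U\le1/(28c')$. Given an almost surely finite $\tau$, construct $\sigma$ for the cost $c'$. Theorem \ref{thm:main}, Lemma \ref{lem:noise} and $\tau\ge1$ give
\begin{align*}
\rho_U(X_\sigma-c'\sigma)&\ge\rho_U(X_\tau-18c'\tau-14c'N)\\
&\ge\rho_U(X_\tau-18c'\tau-10c')\ \ge\ \rho_U(X_\tau-c\tau).
\end{align*}
Now take the supremum over $\tau$.

b) By part a) we have $\Jr(c_k)\ge J(c_{k-1})$. The sum is thus bounded by a telescoping sum, and $\underline x-c_0\le J(c_k)\le\bar x$ for all $k\ge0$.
\end{proof}

By part b), reservation prices lose more than $\varepsilon$ at no more than $(\bar x-\underline x+c_0)/\varepsilon$ of the cost levels $c_1,c_2,\ldots$, uniformly in the prior.

\begin{remark}
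The offers may come with further information. Suppose that the observations $X_n$ are conditionally i.i.d.\ in a Borel space and that stopping pays $g(X_n)$ for a measurable real function $g$. Store the full observations in $h$, and use $g(X_n)$ for all prices and scores. The proofs remain unchanged. The resulting rule uses the current observation only by comparing $g(X_n)$ with a price which is fixed beforehand.
\end{remark}

\begin{example}
Suppose that the offers are positive and that the reward is $\beta^\tau X_\tau$ with $\beta\in(0,1)$. Let the seller have a utility $u$ on $(0,\infty)$ whose relative risk aversion $-xu''(x)/u'(x)$ lies in $[1,1+a]$. Then $U(y):=u(e^y)$ satisfies $0\le l_U\le a$, and Theorem \ref{thm:value} applies to the offers $\ln X_n$ with $c=-\ln\beta$. Hence reservation prices with discount factor $\beta^{1/K}$, where $K=28\max\{1,ac\}$, do at least as well as arbitrary rules with discount factor $\beta$.
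\end{example}

\section{Influence of the Attitude towards Risk}\label{sec:lower}
We now examine which features of Theorems \ref{thm:main} and \ref{thm:value} are necessary.

\subsection{Sellers Who Are Not Risk Averse}
Concavity entered only in the last part of the proof of Theorem \ref{thm:main}, but it cannot be dropped.

\begin{theorem}\label{thm:st}
For every $K\in\NN$ there are two offer distributions and a stopping rule $\tau$, almost surely finite under both, such that no randomized reservation price rule satisfies $X_\sigma-\sigma\ge_{st}X_\tau-K(\tau+N)$ under both.
\end{theorem}

\begin{proof}
Let $q:=1/(3K^2)$ and $D>K$. Under $Q_1$ an offer equals $D$ with probability $q$ and $0$ otherwise. Under $Q_2$ it is uniform on $\{0,2D,3D\}$. Let $\tau$ accept the first offer in $\{D,3D\}$, and suppose that $\sigma$ has the stated property.

Under $Q_1$ we have $X_\tau-K(\tau+N)\ge D-K$ with probability $2q/3$. Hence $X_\sigma=D$ and $\sigma\le K$ with at least this probability. The value $D$ occurs more than once among the first $K$ offers with probability at most $K^2q^2=q/3$. So with probability at least $q/3$ the rule accepts the first occurrence of $D$ by time $K$. It follows that for some $n\le K$ the random price $p_n(0,\ldots,0)$ is at most $D$ with probability at least $1/(3K)$.

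Under $Q_2$ the first $n$ offers are $0,\ldots,0,2D$ with probability at least $3^{-K}$. Thus $X_\sigma-\sigma\le2D$ with probability at least $3^{-K-1}/K$. On the other hand, $X_\tau-K(\tau+N)\le2D$ requires $K(\tau+N)\ge D$. The law of $\tau+N$ does not depend on $D$, so we obtain a contradiction for large $D$.
\end{proof}

\subsection{The Risk Neutral Seller}
A multiplicative change of the cost is needed even for linear utility, and no fixed payment can replace it.

\begin{theorem}\label{thm:two}
Let $U(x)=x$. For all $K\in(0,2)$ and $b>0$ there is a finite model with $\Jr(1)<J(K)-b$.
\end{theorem}

\begin{proof}
Let $\varepsilon,q\in(0,\frac12)$ and $D:=(1+\varepsilon)/(\varepsilon q)$, and let $\theta$ be uniform on $\{1,\ldots,L\}$. An offer equals $(2\theta+1)D$ with probability $q$, equals $2\theta D$ with probability $\varepsilon q$, and equals $0$ otherwise. Define the \emph{loss} as $(2\theta+1)D$ minus the reward. Waiting for an odd multiple of $D$ at cost $K$ has expected loss $K/q$.

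Consider a reservation price rule at cost $1$. As long as the house is unsold, the expected further loss is at least $1/q$, even if $\theta$ is known. This holds because waiting for the highest offer costs $1/q$ on average, while any other sale loses at least $D\ge1/q$.

Let $\nu$ be the time of the first nonzero offer. It is independent of $\theta$ and of the type of this offer. Suppose that $\nu=n$ and that the preceding zeros are refused. The price $p_n(0,\ldots,0)$ separates the two nonzero offers for at most one $\theta$. For every other $\theta$, either both are refused or both are accepted. In either case the conditional expected loss is at least $n+1/q$, since $D\varepsilon/(1+\varepsilon)=1/q$. If instead the rule accepts a zero at some time $n<\nu$, its loss is at least $n+3D\ge\EE[\nu\,|\,\nu>n]+1/q$. Altogether the expected loss is at least
$$\EE\nu+\Big(1-\frac1L\Big)\frac1q=\Big(\frac1{1+\varepsilon}+1-\frac1L\Big)\frac1q.$$
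Choose $\varepsilon$ and $L$ such that the last bracket exceeds $K$, and then take $q$ small.
\end{proof}

\subsection{Exponential Utility}
Finally we show that the factor has to grow with the risk aversion.

\begin{theorem}\label{thm:exp}
Let $U(x)=-e^{-ax}$ with $a>0$. For every integer $k\ge4$ there is a finite model with
$$\Jr\Big(\frac{\ln(k+1)}a\Big)<J\Big(\frac{(k-3)\ln2}a\Big).$$
\end{theorem}

\begin{proof}
By scaling we may assume $a=1$. Put $\varepsilon:=2^{-k}$ and choose $D$ with $\varepsilon e^D\ge k2^{k-1}$. Let $\Theta=\{1,\ldots,2k\}$, with prior weights proportional to $e^{-2\theta D}$. Under $\theta$ there are $k$ \emph{regular} offers
$$-2iD,\qquad \theta-k<i\le\theta,$$
each with probability $(1-\varepsilon)/k$. With probability $\varepsilon$ the offer is $-(2\theta+1)D$. For a rule $\tau$ at cost $c$, the quantity $-\EE\,U(X_\tau-c\tau)$ is a fixed positive multiple of $\sum_\theta d_\theta$, where
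$$d_\theta:=\EE_\theta\exp(c\tau-X_\tau-2\theta D).$$
At cost $c=(k-3)\ln2$, accepting the first even multiple of $D$ gives
$$d_\theta\le\frac{e^c}{1-\varepsilon e^c}<2^{k-2},$$
and hence $\sum_\theta d_\theta<k2^{k-1}$. It remains to show that no almost surely finite reservation price rule $\sigma$ achieves $\sum_\theta d_\theta<k2^{k-1}$ at cost $c'=\ln(k+1)$. Suppose that one does.

Since $(1-\varepsilon)/k\ge1/(k+1)$, every sequence of $n$ regular offers has probability at least $e^{-c'n}$. Suppose that $\sigma$ refuses all offers of a sequence which is regular for $\theta$. Then its next price exceeds $-(2\theta+1)D$, because otherwise $d_\theta\ge\varepsilon e^D\ge k2^{k-1}$. The empty sequence and $\theta=1$ show that the first price exceeds $-3D$.

Now fix $\theta>k$. All regular offers are at most $-4D$, so the first one is refused. If a sequence is regular for $\theta$ and has minimum $-2iD$, then it is also regular for the parameter $i\in\Theta$. After refusing it, the rule therefore uses a price above $-(2i+1)D$. By induction, $\sigma$ refuses every strictly decreasing sequence of regular offers.

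There are $2^{k-1}$ such sequences which end with $-2\theta D$. Continue each of them by repeating this last offer forever. If $\sigma$ did not stop along one of these continuations, then $\EE_\theta[e^{c'\sigma}1_{[\sigma>n]}]\ge1$ for all $n$. This would give $\EE_\theta e^{c'\sigma}=\infty$ and, the offers being bounded, $d_\theta=\infty$. So $\sigma$ accepts $-2\theta D$ along each continuation. The corresponding events are disjoint, and each contributes at least $1$ to $d_\theta$. Thus $d_\theta\ge2^{k-1}$ for $k$ values of $\theta$, a contradiction.
\end{proof}

\begin{remark}
The function $\Jr$ is decreasing. By Theorem \ref{thm:exp}, a factor $K$ which guarantees $J(c)\le\Jr(c/K)$ in all models must therefore be at least of order $ac/\ln(ac)$ as $ac\to\infty$. So Theorem \ref{thm:value} is optimal up to a logarithm. It also follows that the term $N$ cannot be removed from Theorem \ref{thm:main}, even if $18$ is replaced by a larger constant.
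\end{remark}

\section{Conclusion}
Learning can destroy the reservation price property, but for conditionally i.i.d.\ offers and an infinite horizon the resulting loss is limited for every prior. A single construction serves all risk averse sellers. If the cost of one offer does not exceed the risk tolerance $1/l_U$ at any level of wealth, then dividing the cost by $28$ makes up for the restriction to reservation prices. The best constant in this statement lies between $2$ and $28$, and we have not determined it.

\begin{thebibliography}{99}
\bibitem{aaiks26}
AmaniHamedani, A., Aouad, A., I\c{s}{\i}k, S., Kesselheim, T. and Saberi, A.: Bayesian optimal stopping: invincible prophets and achievable philosophers. arXiv:2611.26829 (2026).
\bibitem{br}
B\"auerle, N. and Rieder, U.: Partially observable risk-sensitive stopping problems in discrete time. arXiv:1703.09509 (2017).
\bibitem{bs96}
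Bikhchandani, S. and Sharma, S.: Optimal search with learning. {\it Journal of Economic Dynamics and Control}, {\bfseries 20} (1996) 333--359.
\bibitem{bcdv24}
Brustle, J., Correa, J., D\"utting, P. and Verdugo, V.: The competition complexity of dynamic pricing. {\it Mathematics of Operations Research}, {\bfseries 49} (2024) 1986--2008.
\bibitem{bk96}
Bulow, J. and Klemperer, P.: Auctions versus negotiations. {\it American Economic Review}, {\bfseries 86} (1996) 180--194.
\bibitem{cdfs19}
Correa, J., D\"utting, P., Fischer, F. and Schewior, K.: Prophet inequalities for i.i.d.\ random variables from an unknown distribution. {\it Proceedings of the ACM Conference on Economics and Computation} (2019) 3--17.
\bibitem{gm09}
Gershkov, A. and Moldovanu, B.: Learning about the future and dynamic efficiency. {\it American Economic Review}, {\bfseries 99} (2009) 1576--1587.
\bibitem{gm12}
Gershkov, A. and Moldovanu, B.: Optimal search, learning and implementation. {\it Journal of Economic Theory}, {\bfseries 147} (2012) 881--909.
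\bibitem{ll26}
Lehrer, E. and Li, D.Z.: Bayesian sequential search with censored observations. arXiv:2608.14326 (2026).
\bibitem{m00}
M\"uller, A.: Expected utility maximization of optimal stopping problems. {\it European Journal of Operational Research}, {\bfseries 122} (2000) 101--114.
\bibitem{p64}
Pratt, J.W.: Risk aversion in the small and in the large. {\it Econometrica}, {\bfseries 32} (1964) 122--136.
\bibitem{rs81}
Rosenfield, D.B. and Shapiro, R.D.: Optimal adaptive price search. {\it Journal of Economic Theory}, {\bfseries 25} (1981) 1--20.
\bibitem{r74}
Rothschild, M.: Searching for the lowest price when the distribution of prices is unknown. {\it Journal of Political Economy}, {\bfseries 82} (1974) 689--711.
\bibitem{rww20}
Rubinstein, A., Wang, J.Z. and Weinberg, S.M.: Optimal single-choice prophet inequalities from samples. {\it Proceedings of the 11th Innovations in Theoretical Computer Science Conference} (2020).
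\bibitem{s92}
Seierstad, A.: Reservation prices in optimal stopping. {\it Operations Research}, {\bfseries 40} (1992) 409--415.
\end{thebibliography}
\end{document}
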